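# Cuts with few scenarios for lot-sizing on a tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many scenarios a valid inequality must combine in order to be strong for lot-sizing on a scenario tree. With constant capacity and nonnegative Wagner–Whitin costs, we show that the inequalities valid for subtrees with at most $k$ scenarios give the optimal value to within a factor $1+\varepsilon$. Here $k$ depends only on $\varepsilon$, and our bound on it is doubly exponential. Neither assumption can be dropped. With general nonnegative costs, or with varying capacities, there are instances with $N$ scenarios on which all the inequalities involving $N^{1-\delta}$ scenarios leave a gap of at least $1+\delta/18$.

**Keywords:** Lot-Sizing, Scenario Tree, Sparse Cutting Planes, Helly's Theorem.

## 1 Introduction

Cutting planes for stochastic lot-sizing are usually obtained by combining information from several scenarios. Guan et al. [7] did this with the $(Q,S_Q)$ inequalities, which describe the convex hull of the uncapacitated problem when only one period is uncertain [8]. A general combination scheme appears in [6]. Di Summa and Wolsey [5] showed that the $(Q,S_Q)$ inequalities are dominated by mixing inequalities, and gave mixing relaxations for constant capacities. They also found that mixing does not give the convex hull once two periods are uncertain, and observed that dense cuts can slow down the linear programs enough to cancel their benefit.

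This raises a question that concerns all such families at once: how many scenarios does a cut need to involve? On a path, with constant capacity and Wagner–Whitin costs, a relaxation of mixing type is exact [11]. On a tree, the uncapacitated problem has polynomial algorithms [9] and extended formulations [13], but these treat all the scenarios together. Lower bounds from groups of scenarios are studied in [10, 12]. Dey, Molinaro and Wang [4] analyze sparse cuts in the worst case, and for two-stage covering problems their guarantee for single-scenario cuts is a factor equal to the number of scenarios. We know of no earlier result in which a fixed number of scenarios gives a factor $1+\varepsilon$ on every tree.

We prove such a result for constant capacities and nonnegative Wagner–Whitin costs. The number of scenarios needed is independent of the number of stages, the branching and the data. We also show that if either assumption is removed, a factor $1+\varepsilon$ can require $N^{1-O(\varepsilon)}$ of the $N$ scenarios.

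In Section 2 we define the relaxations and state the two main theorems. Section 3 contains the main tool, a Helly-type theorem for distributions that increase along a tree. In Section 4 we use it to prove the positive result. Section 5 gives the lower bound, and Section 6 some open questions.

## 2 Lot-Sizing on a Tree and $k$-Scenario Relaxations

We use the model of [5]. A rooted tree has node set $V$, root $0$ and leaf set $L$. The leaves are the *scenarios*. The predecessor of $v$ is $p(v)$, with a dummy node $p(0)=-1$, and $V^+=V\cup\{-1\}$. We write $u\preceq v$ if $u$ lies on the path from $-1$ to $v$, and $\bar P(u,v)=\{w:u\prec w\preceq v\}$. The problem is

$$z=\min\ \sum_{v\in V}(P_vx_v+Q_vy_v)+\sum_{v\in V^+}H_vs_v$$

$$s_{p(v)}+x_v=d_v+s_v,\quad x_v\le C_vy_v\ \ (v\in V),\qquad s,x\ge0,\quad y\in\{0,1\}^V. \tag{1}$$

All data are rational and nonnegative, and any probabilities are included in the costs. Let $\mathcal X$ be the set defined by (1). Let $d_{0v}$ be the total demand on the path from $0$ to $v$, with $d_{0,-1}=0$. The capacity is *constant* if $C_v=C>0$ for all $v$. Large $C$ gives the uncapacitated problem.

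The costs are *Wagner–Whitin* if, with $P_{-1}=0$,

$$H'_v:=H_v+P_v-\sum_{w:\,p(w)=v}P_w\ \ge 0\qquad\text{for all }v\in V^+.$$

In stochastic terms, producing one period early is never cheaper in expectation, fixed costs aside. Eliminating $x$ turns the objective function into

$$\sum_v Q_vy_v+\sum_v H'_vs_v+\sum_v P_vd_v. \tag{2}$$

For a nonempty set $S\subseteq L$, let $V_S$ consist of the nodes on the paths from $-1$ to the leaves in $S$. Let $\mathcal X_S$ be the set (1) for this subtree. The *$k$-scenario relaxation* is

$$\mathcal R_k=\{(x,y,s):\ \text{the restriction to }V_S\text{ lies in }\operatorname{conv}(\mathcal X_S)\text{ whenever }|S|\le k\},$$

and $z_k$ is its optimal value. Thus $\mathcal R_k$ is described by all the inequalities valid for subproblems with at most $k$ scenarios. These include the $(Q,S_Q)$ inequalities with $|Q|\le k$, and all mixing inequalities derived from $k$ scenarios.

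**Theorem 1** *For every $\varepsilon>0$ there is an integer $k$, at most doubly exponential in a polynomial of $1/\varepsilon$, with the following property. For any tree, any demands and any constant capacity, and for every $(x,y,s)\in\mathcal R_k$, there is a point $(x',y',s')\in\operatorname{conv}(\mathcal X)$ with*

$$y'\le(1+\varepsilon)y,\qquad s'\le(1+\varepsilon)s.$$

*In particular, $z\le(1+\varepsilon)z_k$ for all nonnegative Wagner–Whitin costs.*

The last assertion follows from the first and (2).

**Theorem 2** *Let $0<\delta<1$. In each of the following classes there are instances with an arbitrarily large number $N$ of scenarios such that $z>0$ and $z\ge(1+\delta/18)z_k$ for all $k\le N^{1-\delta}$:*

*(a) uncapacitated instances with nonnegative costs;*

*(b) instances with varying capacities and $P=0$, and hence with Wagner–Whitin costs.*

*The numbers in these instances are exponentially large in $N$, but have polynomial encoding length.*

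**Example 1** *In Theorem 1 one can take neither $k=1$ nor $\varepsilon=0$. In both instances below the root has zero demand, all other nodes are leaves, $C$ is large, and unspecified costs are zero. The fractional points have $s_{-1}=0$ and $y_0=1$.*

*First take two leaves with $d_1=K$, $d_2=K+1$ and $H_1=Q_2=1$. Then $z=1$. The point with $x_0=K$, $x_1=y_1=0$, $x_2=1$ and $y_2=1/(K+1)$ lies in $\mathcal R_1$. So $z_1\le 1/(K+1)$.*

*Next take $N$ leaves with $d_v=v$ and $Q_v=1$, and let $H_0=1$. Then $z=N$. Put $y_v=v/(N+1)$, $x_v=Cy_v$ and $x_0=N/2-1/(N+1)$. If leaf $j$ is omitted, this point is the mean of the solutions in which $x_0$ is uniform on $\{0,\dots,N\}$, with the value $j$ replaced by $j-1$. Hence $z_{N-1}<z$.*

## 3 Gluing Distributions on a Tree

A point of $\mathcal R_k$ provides a random solution for each small subtree. These solutions have the same means, but their distributions may be quite different. We show here how to combine such distributions with an error that does not grow with the depth of the tree.

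Let $\mathcal G=\{G\in[0,1]^n:G(1)\ge\dots\ge G(n)\}$. A *state* is an element of $\mathcal G^2$, viewed as an array with two rows. Inequalities between states are entrywise, and distances are in the maximum norm. None of the bounds depends on $n$.

The first lemma is an analogue for distribution functions of the Euclidean no-dimension Helly theorem of Adiprasito et al. [1]. Its proof uses standard sampling and symmetrization arguments.

**Lemma 3** *Let $A,\Phi_1,\dots,\Phi_J\subseteq\mathcal G^2$ be polytopes. Suppose that any $m$ of the $\Phi_j$, with repetitions allowed, have a common point in $A$. Then some point of $A$ is within $8/\sqrt m$ of every $\Phi_j$.*

**Proof:** Let $\rho=\min_{G\in A}\max_j\operatorname{dist}(G,\Phi_j)$ and $\sigma_j(a)=\max_{G\in\Phi_j}a\cdot G$. We have $\operatorname{dist}(G,\Phi_j)=\max_{\|a\|_1\le1}(a\cdot G-\sigma_j(a))$. By the minimax theorem there is a random pair $(j,a)$, with $\|a\|_1\le1$, such that

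$$\mathrm E[a\cdot G-\sigma_j(a)]\ge\rho\qquad\text{for all }G\in A.$$

Take $m$ independent copies $(j_i,a_i)$, and let $\bar a$ and $\bar\sigma$ be the averages of the $a_i$ and of the $\sigma_{j_i}(a_i)$. A point $G^*\in A$ common to the sets $\Phi_{j_i}$ satisfies $\bar a\cdot G^*\le\bar\sigma$. Hence $\rho\le(\mathrm Ea-\bar a)\cdot G^*+\bar\sigma-\mathrm E\bar\sigma$, and taking expectations gives

$$\rho\le \mathrm E\max_{G\in\mathcal G^2}(\mathrm Ea-\bar a)\cdot G .$$

Replace each $a_i$ by a random signed unit vector $e_i$ with conditional mean $a_i$. By Jensen's inequality and symmetrization with independent random signs $\xi_i$,

$$\rho\le\frac2m\,\mathrm E\max_{G\in\mathcal G^2}\sum_{i=1}^m\xi_i\,e_i\cdot G .$$

The vertices of $\mathcal G$ are the incidence vectors of initial segments. So, given the $e_i$, each row contributes at most the maximum of a simple random walk with at most $m$ steps. By Doob's inequality this maximum has mean at most $2\sqrt m$. Thus $\rho\le 8/\sqrt m$. □

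**Theorem 4** *Let $q\ge2$ be an integer, $R=2(2q)^{2q+1}$, $m=64R^2$ and $k=m^{R+1}$. For every nonempty $S\subseteq L$ with $|S|\le k$, let states $G^S_v$, $v\in V_S$, be given, with $G^S_u\le G^S_v$ whenever $u\preceq v$. Then there are states $O_v\in\operatorname{conv}\{G^S_v:v\in V_S\}$, $v\in V^+$, such that*

*(a) $O_u\le O_v+2/q$ whenever $u\preceq v$;*

*(b) for each $v\in V$, the pair $(O_{p(v)},O_v)$ is within $1/q$ of $\operatorname{conv}\{(G^S_{p(v)},G^S_v):v\in V_S\}$.*

**Proof:** Put $\eta=1/R=8/\sqrt m$. All sets of leaves below are nonempty and have at most $k$ elements. Let $L(v)$ be the set of leaves $w\succeq v$. For $S\subseteq L(v)$ and $u\prec v$, define

$$K_v=\operatorname{conv}\{G^{S'}_v:v\in V_{S'}\},\qquad K_v(S)=\operatorname{conv}\{G_v^{S'}:S'\supseteq S\},$$

$$\Pi_{uv}=\operatorname{conv}\{(G_u^{S'},G_v^{S'}):v\in V_{S'}\}.$$

For $0\le r\le R$, let $K^r_v$ be the set of points of $K_v$ that are within $\eta$ of $K_v(S)$ for all $S\subseteq L(v)$ with $|S|\le m^r$. This set is convex. It is nonempty by Lemma 3, because $G_v^{S_1\cup\dots\cup S_m}$ is common to $K_v(S_1),\dots,K_v(S_m)$.

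*Step 1. If $u\prec v$, $r\ge1$ and $G\in K_u^r$, then there is $(B,B')\in\Pi_{uv}$ with $\|B-G\|\le\eta$ and $B'\in K_v^{r-1}$.*

Let $A=\{B':(B,B')\in\Pi_{uv}\text{ for some }B\text{ with }\|B-G\|\le\eta\}$. Take $S_1,\dots,S_m\subseteq L(v)$ of size at most $m^{r-1}$, and let $S$ be their union. Since $G\in K_u^r$, some convex combination of the states $G_u^{S'}$ with $S'\supseteq S$ is within $\eta$ of $G$. The same combination of the states $G_v^{S'}$ lies in $A$ and in every $K_v(S_i)$. Now apply Lemma 3.

Each use of Step 1 lowers $r$, so it cannot be repeated indefinitely. We therefore average over $r$, in the spirit of the shifting technique of [2]. Define the convex set

$$\mathcal K_v=\tfrac1R\,(K_v^1+\dots+K_v^R)\subseteq K_v.$$

*Step 2. If $u\prec v$ and $O\in\mathcal K_u$, then there are $O'\in\mathcal K_v$ and $(B,B')\in\Pi_{uv}$ with $\|B-O\|\le\eta$ and $\|B'-O'\|\le\eta$. In particular $O'\ge O-2\eta$.*

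Apply Step 1 to each of the $R$ summands of $O$, and let $(B,B')$ be the average of the resulting pairs. Then $B'$ is an average of points of $K_v^0,\dots,K_v^{R-1}$. Replacing the first of these by any point of $K_v^R$ gives $O'$. The last claim follows from $B'\ge B$.

*Step 3.* It remains to prevent the losses $2\eta$ from accumulating. Write $\lfloor O\rfloor$ for $O$ with its entries rounded down to multiples of $1/q$. Starting from any $O_{-1}\in\mathcal K_{-1}$, we construct $O_v\in\mathcal K_v$ so that

$$O_v\ge\lfloor O_u\rfloor-1/q\qquad\text{for all }u\prec v. \tag{3}$$

This implies (a).

Suppose that $O_u$ has been defined for all $u\prec v$. For each row and each $j=1,\dots,q$, choose a node $u\prec v$ for which the initial segment of entries of $O_u$ that are at least $j/q$ is longest. Together with $p(v)$, this gives nodes $u_1\prec\dots\prec u_h=p(v)$ with $h\le2q+1$. Moreover $\lfloor O_u\rfloor\le\max_l\lfloor O_{u_l}\rfloor$ for every $u\prec v$. So it suffices to obtain (3) for $u_1,\dots,u_h$.

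Let $O'_j\in\mathcal K_v$ be obtained from $O_{u_j}$ by Step 2. Put $\Theta_0=0$, $\Theta_j=(2q)^{j-h}$ for $j\ge1$, and

$$O_v=\sum_{j=1}^h(\Theta_j-\Theta_{j-1})\,O'_j\ \in\mathcal K_v .$$

Fix $l$. The difference $O_{u_j}-\lfloor O_{u_l}\rfloor$ is at least $-1$ for $j<l$ and at least $0$ for $j=l$. By induction it is at least $-1/q$ for $j>l$. Therefore

$$O_v\ge\lfloor O_{u_l}\rfloor-\Theta_{l-1}-(1-\Theta_l)/q-2\eta .$$

Both $\Theta_{l-1}$ and $2\eta=(2q)^{-2q-1}$ are at most $\Theta_l/(2q)$, so (3) holds.

Finally $\|O_v-O'_h\|\le\Theta_{h-1}\le1/(2q)$. Together with Step 2 for $u_h=p(v)$, this proves (b). □

## 4 Constant Capacities and Wagner–Whitin Costs

In this section we prove Theorem 1, with factor $1+O(\varepsilon)$. All implied constants are absolute. We assume that $1/\varepsilon$ is a sufficiently large integer, and set

$$M=\varepsilon^{-2},\qquad\theta=\varepsilon^{10},\qquad\kappa=\varepsilon^{14},\qquad\lambda=\kappa^2/8 .$$

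Let $k$ be given by Theorem 4 with $q=2/\lambda$. Then $\log\log k=O(\varepsilon^{-28}\log(1/\varepsilon))$.

Scale so that $C=1$. Let $\Gamma=\gamma\mathbb Z$ be a grid that contains the integers and all the demands. Fix $(x,y,s)\in\mathcal R_k$ and put $\mu_v=d_{0v}+s_v$. Note that

$$0\le\mu_v-\mu_{p(v)}=x_v\le y_v.$$

### 4.1 Random Plans

A *plan* is a vector $X$, indexed by the nodes, with $X_{p(v)}\le X_v$. It represents initial stock plus cumulative production. Its *move* at $v$ is $\Delta X_v=X_v-X_{p(v)}$, which needs $b_v(X)=\lceil\Delta X_v\rceil$ batches. A plan is *feasible* if $X_v\ge d_{0v}$ and $b_v(X)\le1$ for all $v$. It then defines a solution of (1), with set-ups $b_v(X)$ and stocks $X_v-d_{0v}$.

By the definition of $\mathcal R_k$, each subtree $V_S$ with $|S|\le k$ has a random feasible plan with $\mathrm EX_v=\mu_v$ and $\mathrm Eb_v(X)\le y_v$.

All our random plans are bounded. Because the graph is a tree, a random plan can be specified by giving laws for the pairs $(X_{p(v)},X_v)$ with consistent marginals. The *tail* of $X_v$ is the function $t\mapsto\Pr[X_v\ge t]$.

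The first lemma concentrates a plan around its mean at little cost.

**Lemma 5** *Given a random feasible plan with mean $\mu$ and $\mathrm Eb_v\le y_v$ for all $v$, there is a random feasible plan with mean $\mu$, with $\mathrm Eb_v\le e^{5\varepsilon}y_v$, and with variance at most $2/\varepsilon^2$ at every node.*

**Proof:** Let $X^1,X^2$ be independent copies of a random feasible plan $X$, and let $a\ge1$. Choose $\xi$ uniformly in $[0,a)$ and put

$$\varphi(t)=\operatorname{dist}(t-\xi,2a\mathbb Z)-\operatorname{dist}(-\xi,2a\mathbb Z).$$

This function has slopes $\pm1$ and breakpoints $\xi+a\mathbb Z$, and $|\varphi(t)|\le\min\{|t|,a\}$. Define

$$Y^\pm_v=\tfrac12\big(X^1_v+X^2_v\pm\varphi(X^1_v-X^2_v)\big).$$

Then $Y^\pm_v$ lies between $X_v^1$ and $X_v^2$, and $\Delta Y_v^\pm$ lies between $\Delta X_v^1$ and $\Delta X_v^2$. So both $Y^+$ and $Y^-$ are feasible plans.

Suppose that $X^1-X^2$ crosses no breakpoint between $p(v)$ and $v$. Then the moves of $Y^+,Y^-$ at $v$ are those of $X^1,X^2$ in some order. Given $X^1$ and $X^2$, a breakpoint is crossed with probability at most $(b_v(X^1)+b_v(X^2))/a$, and in that case the total number of batches rises by at most one.

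Let $Y$ be $Y^+$ or $Y^-$ with equal probability. Then

$$\mathrm EY=\mathrm EX,\qquad \mathrm Eb_v(Y)\le(1+1/a)\,\mathrm Eb_v(X),\qquad\operatorname{Var}Y_v\le\tfrac12\operatorname{Var}X_v+a^2/4.$$

Repeat this operation with $a=(5/4)^j/\varepsilon$ for $j=J,J-1,\dots,0$. The product of the factors $1+1/a$ is at most $e^{5\varepsilon}$. The final variance is at most $2^{-J-1}\operatorname{Var}X_v+8/(7\varepsilon^2)$. Take $J$ large. □

The second lemma removes unlikely extreme values, at all nodes simultaneously.

**Lemma 6** *Let $X$ be a random plan and $0<\alpha<1/2$. There is a random plan $\tilde X$ such that, for every $v$, the tail of $\tilde X_v$ is $(\Pr[X_v\ge t]-\alpha)/(1-2\alpha)$ truncated to $[0,1]$. Moreover*

$$\mathrm Ef(\Delta\tilde X_v)\le\mathrm Ef(\Delta X_v)/(1-2\alpha)$$

*for every nondecreasing $f\ge0$.*

**Proof:** The required law is that of $X_v$ with the lowest and the highest mass $\alpha$ removed. Fix $v$. Let $A$ and $A'$ be events of probability $\alpha$ on which $X_{p(v)}$ and $X_v$, respectively, take their lowest values, with ties broken at random.

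Delete $A\cap A'$. The events $A'\setminus A$ and $A\setminus A'$ have equal probability, so we can pair their outcomes at random. For a pair $\omega\in A'\setminus A$, $\omega'\in A\setminus A'$ we have

$$X_{p(v)}(\omega')\le X_{p(v)}(\omega)\le X_v(\omega)\le X_v(\omega').$$

Replace the two moves by a single move from $X_{p(v)}(\omega)$ to $X_v(\omega')$. It is no longer than the move of $\omega'$. This removes the lowest mass $\alpha$ from both marginals. Remove the highest mass in the symmetric way, and divide by $1-2\alpha$. □

We call this operation *trimming*. It preserves any almost sure upper bound on a move.

### 4.2 Plans for the Subtrees

Theorem 4 makes an additive error on each arc, which is too expensive where $y_v$ is very small. So we first collect the production of such nodes.

Call $v\in V$ *full* if $y_v>1-\varepsilon$, *small* if $y_v\le\theta$, and *medium* otherwise. Let $\tau_v$ be the sum of $y_u$ over the small nodes $u\preceq v$. A small node is a *checkpoint* if $\lfloor\tau_v/\varepsilon\rfloor>\lfloor\tau_{p(v)}/\varepsilon\rfloor$, and is *closed* otherwise. Let $c(v)$ be the last checkpoint strictly before $v$, or $-1$ if there is none. Then

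$$\tau_v-\tau_{c(v)}\le\varepsilon+\theta\ \text{ for all }v\in V,\qquad \tau_v-\tau_{c(v)}\ge\varepsilon-\theta\ \text{ for checkpoints }v. \tag{4}$$

These notions depend on $y$ alone, so they are the same for all subtrees.

**Proposition 7** *For each $S$ with $|S|\le k$ there is a random plan $X^S$ on $V_S$, with values in $\Gamma$, such that*

*(i) $X^S_v\ge d_{0v}$ and $\mathrm E(X^S_v-d_{0v})\le(1+O(\varepsilon))s_v$;*

*(ii) $|X^S_v-\mu_v|\le M$;*

*(iii) $b_v\le1$ at full and medium nodes, and $b_v=0$ at closed nodes;*

*(iv) $\mathrm Eb_v\le(1+O(\varepsilon))y_v$ at medium nodes, and $\mathrm Eb_v\le(1+O(\varepsilon))\varepsilon$ at checkpoints.*

**Proof:** Let $X$ be given by Lemma 5. Form $X'$ by postponing the move at each closed node to the next checkpoint on each path. Then $X'\le X$, and (iii) holds. By (4), property (iv) holds and $\Pr[X'_v\ne X_v]\le2\varepsilon$. By Chebyshev's inequality, $\Pr[|X_v-\mu_v|>M-1]\le\varepsilon$.

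Trim $X'$ with $\alpha=3\varepsilon$. At node $v$ the result is at least $d_{0v}$ and is within $M-1$ of $\mu_v$. Its expected stock is at most

$$\mathrm E(X'_v-d_{0v})^+/(1-2\alpha)\le s_v/(1-2\alpha).$$

Finally round all values down to $\Gamma$. This does not increase any $b_v$, because $\mathbb Z\subseteq\Gamma$. □

### 4.3 A Plan for the Whole Tree

Define an integer plan $F$ by $F_{-1}=0$, with $\Delta F_v=1$ at full nodes, $\Delta F_v=0$ at closed nodes, and $\Delta F_v=2M+1$ elsewhere. By (ii) and (iii), both $X^S$ and $F-X^S$ are nondecreasing along the tree.

Let $G^S_v$ be the state formed by the tails of $X^S_v$ and $F_v-X^S_v$, on a finite interval of $\Gamma$ that contains all their values. Apply Theorem 4. The state $O_v$ comes from a mixture of the laws of the $X_v^S$. Let $g_v$ be the tail of this mixture, which again satisfies (i) and (ii).

The two rows of Theorem 4(a) say that, for $u\preceq v$ and $t\in\Gamma$,

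$$g_u(t)\le g_v(t)+\lambda,\qquad g_v(t)\le g_u(t-F_v+F_u)+\lambda .$$

Put $U_v=\max_{u\preceq v}g_u$. Since $\mu$ is nondecreasing, $U_v$ is the tail of a law on $\Gamma\cap[\mu_v-M,\mu_v+M]$. For $u\preceq v$ we have

$$U_u\le U_v,\qquad g_v\le U_v\le g_v+\lambda,\qquad U_v(t)\le U_u(t-F_v+F_u)+2\lambda. \tag{5}$$

We now build a plan that follows these tails.

**Proposition 8** *There is a random plan $Y$ on $V^+$, with values in $\Gamma$ and tails $Z_v$, such that*

*(i) $U_v-\kappa\le Z_v\le U_v$;*

*(ii) $\mu_v-M-1\le Y_v\le\mu_v+M$, so that $b_v\le2M+2$;*

*(iii) $b_v\le1$ at full nodes, $b_v=0$ at closed nodes, and $\Pr[b_v\ge2]\le3\kappa$ at medium nodes;*

*(iv) $\mathrm Eb_v\le(1+O(\varepsilon))y_v$ at medium nodes, and $\mathrm Eb_v\le(1+O(\varepsilon))\varepsilon$ at checkpoints.*

**Proof:** Call $-1$, the medium nodes and the checkpoints *soft*. We proceed down the tree, starting with $Z_{-1}=U_{-1}$. At soft nodes we maintain the stronger bounds

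$$Z_v\ge U_v-\kappa+2\lambda,\qquad Y_v\ge\mu_v-M. \tag{6}$$

The upper bound in (ii) follows from $Z_v\le U_v$. Write $p=p(v)$.

*Case 1: $v$ is full or closed.* Set

$$Z_v(t)=\min\{U_v(t),\,Z_p(t-\Delta F_v)\}.$$

Then $Z_p(t)\le Z_v(t)\le Z_p(t-\Delta F_v)$. So coupling the two laws by their quantiles gives a move in $[0,\Delta F_v]$, and (iii) holds.

Let $u$ be the last soft node before $v$. Then $Z_v(t)$ is the minimum of $Z_u(t-F_v+F_u)$ and of the values $U_w(t-F_v+F_w)$ for $w\in\bar P(u,v)$. Thus (i) follows from (5) and (6).

The same formula gives $Y_v\ge\min_{u\preceq w\preceq v}(\mu_w-M+F_v-F_w)$. The path $\bar P(w,v)$ has only full and closed nodes, so $\mu_v-\mu_w\le F_v-F_w+\varepsilon$. This proves (ii).

*Case 2: $v$ is soft.* By Theorem 4(b) there is a mixture $(X,X')$ of the pairs $(X^S_p,X^S_v)$ whose tails $G,G'$ are within $\lambda$ of $g_p,g_v$. In particular $G\le Z_p+\kappa+\lambda$. By shifting quantiles cyclically by $\kappa+\lambda$, we can couple $Y_p$ with $(X,X')$ so that

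$$\Pr[Y_p<X]\le\kappa+\lambda.$$

We define $Y_v$ in three steps.

First let $Y'=\max\{Y_p,X'\}$, with tail $Z'$. If $Y_p\ge X$, the move from $Y_p$ to $Y'$ is contained in the move from $X$ to $X'$. Using (5),

$$U_v-2\lambda\le G'\le Z'\le Z_p+(G'-G)+\kappa+\lambda\le U_v+\kappa+4\lambda .$$

Next we shorten some moves. Scan the levels $t\in\Gamma$ in increasing order. Whenever the current tail at $t$ exceeds $U_v(t)$, take just enough of the moves that start below $t$ and reach $t$, and stop them at $t-\gamma$. This is possible because $Z_p\le U_v$. Let $Y''$ be the result, with tail $Z''\le U_v$.

Given $t$, let $t'\le t$ be the last level at which a move was stopped. If there is none, then $Z''(t)=Z'(t)$. Otherwise every outcome with $Y''<t\le Y'$ also satisfies $Y''<t'\le Y'$, and hence

$$Z'(t)-Z''(t)\le Z'(t')-Z''(t')=Z'(t')-U_v(t')\le\kappa+4\lambda .$$

Thus $Z''\ge U_v-\kappa-6\lambda$. Also $Y''\ge\mu_v-M$. Indeed $Y'\ge\mu_v-M$, and a move is stopped at $t-\gamma$ only if $U_v(t)<1$.

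Finally, with probability $1-\kappa$ let $Y_v=Y''$. With probability $\kappa$ use instead the quantile coupling from $Z_p$ to $U_v$. Then $Z_v=(1-\kappa)Z''+\kappa U_v$, so

$$0\le U_v-Z_v\le(1-\kappa)(\kappa+6\lambda)\le\kappa-2\lambda .$$

This proves (6), (i) and (ii).

Outside an event of probability at most $3\kappa$ we have $\Delta Y_v\le X'-X$. On that event $b_v\le2M+2$. Since $\kappa M=\varepsilon^2\theta$, properties (iii) and (iv) follow from Proposition 7. □

### 4.4 Restoring Feasibility

The plan $Y$ produces too often at the checkpoints, and it occasionally violates a capacity or a demand. We correct these defects in turn. Put $w_v=\min\{y_v,1-y_v\}$.

**Proof of Theorem 1:**

*Step 1: spreading the production of the checkpoints.* Cut the move of $Y$ at each checkpoint $c$ into $b_c(Y)$ pieces of size at most one. For each piece choose $\xi$ independently and uniformly in $(0,\varepsilon-\theta]$. On every path below $c$, produce the piece at the first node $v$ with $\tau_v-\tau_c\ge\xi$, if there is one. By (4), this is a small node with $c(v)=c$. Call the resulting plan $Y^1$.

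At any node, only pieces from the last checkpoint can be outstanding. Hence

$$Y^1\le Y,\qquad\Pr[Y^1_v\ne Y_v]\le2\varepsilon,\qquad|Y^1_v-\mu_v|\le4M.$$

A given piece from $c(v)$ is produced at the small node $v$ with probability at most $y_v/(\varepsilon-\theta)$. So by Proposition 8(iv),

$$\mathrm Eb_v(Y^1)\le(1+O(\varepsilon))y_v\qquad\text{at all small and medium nodes.} \tag{7}$$

Two pieces are produced at a small node $v$ with probability at most $(2M+2)^2y_v^2/(\varepsilon-\theta)^2=O(\varepsilon^4)y_v$. At a medium node we have $w_v\ge\theta$, so $3\kappa\le3\varepsilon^4w_v$. At a full node $b_v(Y^1)\le1$. Thus

$$\Pr[b_v(Y^1)\ge2]=O(\varepsilon^4)\,w_v\qquad\text{for all }v\in V. \tag{8}$$

*Step 2: enforcing the capacity.* Mark the nodes independently of each other and of $Y^1$, node $v$ being marked with probability $\min\{1,2y_v\}=y_v+w_v$. Put $Y^2_{-1}=Y^1_{-1}$ and

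$$Y^2_v=\begin{cases}\min\{Y^1_v,\ Y^2_{p(v)}+1\}&\text{if }v\text{ is marked or }\Delta Y^1_v>0,\\ Y^2_{p(v)}&\text{otherwise.}\end{cases}$$

Then $Y^2$ is a plan with $Y^2\le Y^1$ and $b_v(Y^2)\le1$. Call $v$ *late* if $Y^2_v<Y^1_v$.

Suppose that $v$ is late. Let $u\preceq v$ be the first node of the maximal run of late nodes ending at $v$. Then $b_u(Y^1)\ge2$, and $Y^2$ moves by one at every marked node of $\bar P(u,v)$. So the number of marks on $\bar P(u,v)$ is at most

$$Y^1_v-Y^1_{p(u)}\le\sum_{i\in\bar P(u,v)}y_i+8M+1. \tag{9}$$

For fixed $u$, the expected number of marks is $\sum_{i\in\bar P(u,v)}y_i+W_u$, where $W_u=\sum_{i\in\bar P(u,v)}w_i$. Only the marks at nodes with $y_i<1/2$ are random, and their total mean is at most $2W_u$. If $W_u\ge18M$, the bound (9) requires a shortfall of at least $W_u/2$. By the Chernoff bound this has probability at most $e^{-W_u/16}$.

The marks are independent of $Y^1$, so (8) gives

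$$\Pr[v\text{ is late}]\le O(\varepsilon^4)\Big(\sum_{u:\,W_u<18M}w_u+\sum_{u}w_ue^{-W_u/16}\Big)=O(\varepsilon^4M)=O(\varepsilon^2).$$

Here both sums are over nodes $u\in V$ with $u\preceq v$, and we used the fact that the intervals $[W_u,W_u+w_u)$ are disjoint and have length at most $1/2$.

The plan $Y^2$ moves at $v$ only if $Y^1$ does, or if $p(v)$ is late and $v$ is marked. The last two events are independent. With (7), this gives

$$\mathrm Eb_v(Y^2)\le(1+O(\varepsilon))y_v$$

at small and medium nodes. At full nodes the same bound holds because $1\le y_v/(1-\varepsilon)$.

*Step 3: enforcing the demands.* By (5), Proposition 8(i) and the two previous steps, the tail of $Y^2_v$ is within $\alpha=3\varepsilon$ of $g_v$. Trim $Y^2$ with this $\alpha$. The new tail equals $1$ wherever $g_v=1$, and it is everywhere at most $g_v/(1-2\alpha)$.

Recall that the law with tail $g_v$ satisfies Proposition 7(i). So the trimmed plan is feasible, and its expected stocks are at most $(1+O(\varepsilon))s$. By Lemma 6 its expected set-ups are at most $(1+O(\varepsilon))y$. The mean of the corresponding solutions of (1) is the required point of $\operatorname{conv}(\mathcal X)$. Rescaling $\varepsilon$ completes the proof. □

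## 5 General Costs and Varying Capacities

Step 1 of Section 4.4 uses the fact that a batch can be transferred from one node to a later one. This is no longer harmless when the nodes differ in capacity or in unit cost. In the instances below, whether a set-up is useful is revealed only after it has been paid for, but within a small set of scenarios this can be partly predicted.

**The instances.** Let $n=r^2$ and $K=10n2^n$. The root has two successors. One is a leaf $g$. The other is the root of a binary tree of *service nodes*, one for each string $u$ over $\{+1,-1\}$ of length $|u|<n$. Each string $\sigma$ of length $n$ gives a node $a_\sigma$, which follows its prefix of length $n-1$ and has the leaf $b_\sigma$ as its only successor. Thus $N=2^n+1$.

For $\sigma$ of length $n$ put $\rho(\sigma)=\sum_{i:\,\sigma_i=-1}2^{n-i}$. For a service node $u$ put $\rho(u)=\rho(u,+1,-1,\dots,-1)$. Let

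$$\ell_\sigma=K^{2\rho(\sigma)},\qquad\ell_u=K^{2\rho(u)},\qquad\Lambda=K^{2^{n+1}}.$$

The prefix $u$ of $\sigma$ of length $i-1$ is a *hit* for $\sigma$ if $\sigma_i=+1$, and a *miss* otherwise. For a hit, $\ell_u\ge\ell_\sigma$. For a miss, $\ell_u\le\ell_\sigma/K^2$. In all cases $\ell_u,\ell_\sigma\le\Lambda/K^2$.

The demands and fixed costs are as follows.

| node | demand | fixed cost |
|---|---|---|
| $0$ | $0$ | $1$ |
| $g$ | $\Lambda$ | $0$ |
| service node $u$ | $0$ | $2^{-\lvert u\rvert}$ |
| $a_\sigma$ | $1$ | $3\cdot2^{-n}$ |
| $b_\sigma$ | $\Lambda+\ell_\sigma-1$ | $2\cdot2^{-n}$ |

The storage costs are $H_{-1}=H_g=K$. In case (a) of Theorem 2, a service node has unit cost $P_u=2^{-|u|}/(K\ell_u)$. In case (b) it has instead capacity $C_u=\ell_u$. All other costs are zero. All other capacities equal $2\Lambda$, which exceeds every cumulative demand.

**Lemma 9** *In both cases $z\ge3$.*

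**Proof:** Consider a solution of cost at most $3$. Then $s_{-1}\le3/K$ and $s_0\le\Lambda+3/K$. Also $x_u\le3\cdot2^nK\ell_u$ at every service node. So on the path to $b_\sigma$, the misses produce at most $0.3\,\ell_\sigma$ in total, and all the service nodes produce at most $0.3\,\Lambda$.

Choose $\sigma$ uniformly at random. The fixed costs outside the root add up to the expected value of

$$(\text{number of service set-ups on the path})+3y_{a_\sigma}+2y_{b_\sigma}.$$

Suppose that $y_0=0$. Then each path has a set-up at $a_\sigma$ or $b_\sigma$. If there is none at $a_\sigma$, the unit demand there forces a service set-up as well. So the cost is at least $3$.

Suppose that $y_0=1$. The cumulative demand $\Lambda+\ell_\sigma$ forces a set-up at a hit, at $a_\sigma$ or at $b_\sigma$. A service node is a hit for exactly half of the strings that extend it. Hence the expected number of service set-ups is twice the expected number of set-ups at hits, and the cost is at least $1+2$. □

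Split $\{1,\dots,n\}$ into $r$ consecutive blocks of length $r$. Let $I(\sigma)$ be the sum over the blocks $B$ of $|\sum_{i\in B}\sigma_i|$. Its average over $\sigma$ is at most $n/\sqrt r$. Define

$$\beta(\sigma)=\max\Big\{0,\ \frac14+\frac{\delta\ln2}{8}-\frac{3I(\sigma)+r+1}{8n}\Big\}\ \le\ \frac12 .$$

**Lemma 10** *Let $S$ be a nonempty set of at most $N^{1-\delta}$ strings of length $n$. There are numbers $f_u\in[0,1]$, for the proper prefixes $u$ of these strings, with the following property. If $\sigma\in S$ and $f_i$ denotes the value at its prefix of length $i-1$, then*

$$\sum_{i=1}^n f_i\le\frac n2+r,\qquad\sum_{i:\,\sigma_i=+1}f_i\ge n\beta(\sigma).$$

**Proof:** We use the classical predictor that counts the remaining candidates, see [3]. Let $h_u$ be the mean of the next sign over the strings of $S$ that extend $u$. Along $\sigma\in S$ we have $\prod_i(1+h_i\sigma_i)=2^n/|S|$. Since $|S|\le2^{(1-\delta)n+1}$,

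$$\sum_ih_i\sigma_i\ge\sum_i\ln(1+h_i\sigma_i)\ge\delta n\ln2-1.$$

Let $\bar h_i$ be the average of $h$ over the block preceding that of $i$, with $\bar h_i=0$ in the first block. Put $e_i=(h_i-\bar h_i)/4$ and $f_i=\frac12+e_i$. Then $f_i\in[0,1]$, and $f_i$ depends only on the prefix.

The sum of the $e_i$ telescopes, so $|\sum_ie_i|\le r/4$. This gives the first inequality. Moreover $\sum_ie_i\sigma_i\ge(\delta n\ln2-1-I(\sigma))/4$. Therefore

$$\sum_{i:\,\sigma_i=+1}f_i=\frac n4+\frac14\sum_i\sigma_i+\frac12\sum_ie_i+\frac12\sum_ie_i\sigma_i\ \ge\ \frac n4+\frac{\delta n\ln2}{8}-\frac{3I(\sigma)+r+1}{8}.$$

As the left-hand side is nonnegative, the second inequality follows. □

**Proof of Theorem 2:** Consider the point with $s_{-1}=0$ and

$$y_0=\tfrac12,\qquad y_g=1,\qquad x_0=x_g=\Lambda/2,$$

$$y_u=(1+1/r)/n,\qquad x_u=\ell_uy_u\qquad\text{at service nodes},$$

$$y_{a_\sigma}=x_{a_\sigma}=0,\qquad y_{b_\sigma}=1-\beta(\sigma),\qquad x_{b_\sigma}=2\Lambda\,y_{b_\sigma}.$$

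The stocks are determined by the balance equations, and $s_g=0$.

We show that this point lies in $\mathcal R_k$ for $k\le N^{1-\delta}$. Given at most $k$ leaves, apply Lemma 10 to the strings among them, if there are any. Define a random solution on the subtree as follows.

With probability $1/2$ produce $\Lambda$ at the root, and call these outcomes *high*. In the other, *low*, outcomes produce $\Lambda$ at $g$. Always set $y_g=1$.

At a service node $u$, set up and produce $\ell_u$ on an event of probability exactly $y_u$. This event consists of

- high outcomes that have not yet set up at a hit, with total probability $f_u/n$, or all of them if fewer remain;
- low outcomes that have not yet set up at a service node, with total probability $(1-f_u+1/r)/n$, or all of them if fewer remain;
- arbitrary further outcomes, if needed to reach $y_u$.

This is well defined, because the string $u$ determines which earlier nodes were hits.

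By the first inequality of Lemma 10, the probabilities offered to low outcomes along a path add up to at least $1/2$. So every low outcome produces at least one unit before $a_\sigma$, and the demand there is always met.

By the second inequality, with probability at least $\beta(\sigma)$ the outcome is high and has set up at a hit. Such an outcome has produced at least $\Lambda+\ell_\sigma$. At $b_\sigma$, set up and produce $2\Lambda$ on an event of probability $1-\beta(\sigma)$ that contains all the other outcomes.

These solutions are feasible in both cases (a) and (b), and their mean is the restriction of the given point. So the point lies in $\mathcal R_k$. Its cost is at most

$$\frac12+\Big(1+\frac1r\Big)\Big(1+\frac1K\Big)+2\Big(1-2^{-n}\sum_\sigma\beta(\sigma)\Big)=3-\frac{\delta\ln2}{4}+o(1)$$

as $r\to\infty$. Since $(\ln2)/12>1/18$, Lemma 9 gives $z\ge(1+\delta/18)z_k$ for all large $r$. Finally, every number in the instance has $O(N\log N)$ bits. □

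## 6 Final Remarks

Theorem 1 is a structural result. Our bound on $k$ is far too large for computation, and the true dependence on $\varepsilon$ is open. The theorem also uses all the valid inequalities of the small subtrees. It would be useful to find an explicit subfamily with the same guarantee.

The instances of Theorem 2 use numbers of very different magnitudes. We do not know how many scenarios are needed for general costs when the data are polynomially bounded.

Finally, Theorem 4 makes no reference to lot-sizing. It may be of use in other multistage problems with an irreversible scalar state, such as capacity expansion.
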